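\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}

\title{A Short Proof of Linear Convergence\\ for Stochastic Ground Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unsupervised ground metric learning asks for two distance matrices, one between samples and one between features, each determined by the other. Auffenberg, Bresch, Melnyk and Steidl showed that such a pair can be computed at a linear rate by updating one random entry of each matrix per step. We give a simpler proof of their theorem, with the same hypotheses and the same constant. We bound the two new entries before taking any expectation, so that only the mean square of a uniformly chosen matrix entry remains to be computed. Neither nested averages over the two indices nor martingale convergence is needed. With a larger exponent in place of the square, the same argument gives linear convergence under the dimension-free condition known for the deterministic iteration.
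\end{abstract}

\section{Introduction}

Comparing $n$ samples by optimal transport (OT) requires a cost matrix between their $m$ features. Huizing, Cantini and Peyr\'e \cite{HCP} learn this matrix without labels, by requiring that the distances between samples and those between features induce each other. The result is a fixed point problem for a pair of matrices. Since every entry costs one transport problem, it is natural to recompute only a few entries at a time.

Auffenberg, Bresch, Melnyk and Steidl \cite{ABMS} do so with a random function iteration in the sense of Hermer, Luke and Sturm \cite{HLS}. Their main convergence result \cite[Thm.~6]{ABMS} says that each step shrinks the expected squared Frobenius error by an explicit factor $L<1$, and that the iterates converge almost surely. The only proof of this estimate known to us is the original one. It averages over one random index at a time to recover the full deterministic update, estimates that update by comparing norms, and ends with the supermartingale convergence theorem and Fatou's lemma.

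The closest general result is due to Combettes and Pesquet \cite[Thm.~3.1]{CP}. They treat random block updates in weighted Hilbert norms, with all active blocks evaluated at the same iterate, and they also average before estimating. For maximum norm contractions, convergence of entrywise updates belongs to the classical theory of asynchronous iterations \cite{CM,BT}. Rates for random updates can be obtained there by waiting until every entry has been visited, see, e.g., \cite{TYS}, but this does not give a bound for a single step.

This note has two aims. The main one is a simpler proof of \cite[Thm.~6]{ABMS}. A Lipschitz bound in the maximum norm controls a new entry equally well wherever it is placed. We can therefore estimate first and average afterwards, when both nonlinear maps have disappeared from the inequality. The second aim is to show that the same inequality removes the dependence of the convergence condition on $m$ and $n$. No result of \cite{ABMS} is used.

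\paragraph{Outline of the paper.}
Section~\ref{sec:fix} sets up the problem. Subsection~\ref{sec:step} contains the algorithm and a deterministic estimate for one step, and Subsection~\ref{sec:main} completes the proof of the main theorem. The two proofs are compared in Remark~\ref{rem:compare}. The dimension-free condition is treated in Subsection~\ref{sec:free} and applied to OT distances in Section~\ref{sec:ot}. The two textbook facts that we need are stated in the appendix.

\section{Fixed Point Algorithms}\label{sec:fix}

We write $[m]\coloneqq\{1,\dots,m\}$. All matrix norms are entrywise,
\[
\|M\|_\infty\coloneqq\max_{i,j}|M_{i,j}|
\;\le\;
\|M\|_p\coloneqq\Big(\sum_{i,j}|M_{i,j}|^p\Big)^{1/p},
\qquad 1\le p<\infty .
\]
Throughout, $\F\colon\R^{m\times m}\to\R^{n\times n}$ and $\G\colon\R^{n\times n}\to\R^{m\times m}$ have Lipschitz constants $L_\F,L_\G>0$ with respect to $\|\cdot\|_\infty$. Given $\gamma_\F,\gamma_\G>0$, the problem is to solve
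\begin{equation}\label{eq:fix}
B=\gamma_\F\F(A),\qquad A=\gamma_\G\G(B).
\end{equation}
We abbreviate
\[
f\coloneqq\gamma_\F L_\F,\qquad g\coloneqq\gamma_\G L_\G .
\]
If $fg<1$, then $(\gamma_\G\G)\circ(\gamma_\F\F)$ is a contraction, so \eqref{eq:fix} has exactly one solution $(A,B)$ by Banach's Theorem~\ref{thm:banach}.

\subsection{Stochastic Fixed Point Iterations}\label{sec:step}

The iteration under study is \cite[Alg.~3]{ABMS}, where we also admit $\alpha=1$.

\begin{algorithm}[Random Function Iteration]\label{alg}
Fix $A^0\in\R^{m\times m}$, $B^0\in\R^{n\times n}$ and $\alpha\in(0,1]$. For $t=0,1,\dots$, draw $\xi_t=(k_t,\ell_t,i_t,j_t)$ uniformly from $[m]^2\times[n]^2$, independently of the earlier draws. Set
\begin{align*}
B^{t+1}_{i_t,j_t}&\coloneqq\gamma_\F\F_{i_t,j_t}(A^t),\\
A^{t+1}_{k_t,\ell_t}&\coloneqq(1-\alpha)A^t_{k_t,\ell_t}+\alpha\gamma_\G\G_{k_t,\ell_t}(B^{t+1}),
\end{align*}
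all other entries being copied from $B^t$ and $A^t$.
\end{algorithm}

For $fg<1$, we denote the errors and their selected entries by
\[
U^t\coloneqq A^t-A,\qquad V^t\coloneqq B^t-B,\qquad
u_t\coloneqq U^t_{k_t,\ell_t},\qquad v_t\coloneqq V^t_{i_t,j_t}.
\]
The following estimate involves no probability. The main theorem needs only the case $p=2$.

\begin{lemma}\label{lem:step}
Let $fg<1$ and $1\le p<\infty$. For every choice of the indices,
\begin{align}
\|V^{t+1}\|_p^p&\le\|V^t\|_p^p-|v_t|^p+f^p\|U^t\|_p^p,\label{eq:V}\\
\|U^{t+1}\|_p^p&\le\|U^t\|_p^p-\alpha|u_t|^p+\alpha g^p\|V^{t+1}\|_p^p.\label{eq:U}
\end{align}
\end{lemma}

\begin{proof}
Only the entries $v_t$ and $u_t$ change. By \eqref{eq:fix}, they become $y$ and $(1-\alpha)u_t+\alpha z$, where $y$ is an entry of $\gamma_\F(\F(A^t)-\F(A))$ and $z$ is an entry of $\gamma_\G(\G(B^{t+1})-\G(B))$. Now \eqref{eq:V} follows from $|y|\le f\|U^t\|_p$. Likewise, \eqref{eq:U} follows from $|z|\le g\|V^{t+1}\|_p$ and the convexity bound $|(1-\alpha)u_t+\alpha z|^p\le(1-\alpha)|u_t|^p+\alpha|z|^p$.
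\end{proof}

Let $\E_{\xi_t}$ be the average over $\xi_t$ with the earlier draws, and hence $U^t$ and $V^t$, held fixed. Since $u_t$ and $v_t$ are uniformly chosen entries of these matrices,
\begin{equation}\label{eq:mean}
\E_{\xi_t}|u_t|^p=\frac{\|U^t\|_p^p}{m^2},\qquad
\E_{\xi_t}|v_t|^p=\frac{\|V^t\|_p^p}{n^2}.
\end{equation}

\subsection{Linear Convergence in the Frobenius Norm}\label{sec:main}

We can now prove the theorem of Auffenberg, Bresch, Melnyk and Steidl.

\begin{theorem}[{\cite[Thm.~6]{ABMS}}]\label{thm:main}
Suppose that $m,n>1$ and
\[
f=\gamma_\F L_\F\le\frac{\sqrt\alpha}{\sqrt2\,m},\qquad g=\gamma_\G L_\G\le\frac1n .
\]
Then \eqref{eq:fix} has a unique solution $(A,B)$. For every initialization and every $t\ge0$, the squared errors $Y_t\coloneqq\|A^t-A\|_2^2+\|B^t-B\|_2^2$ of Algorithm~\ref{alg} satisfy $\E_{\xi_t}Y_{t+1}\le L\,Y_t$, where
\[
L\coloneqq\max\Big\{1-\frac{\alpha}{m^2}+(1+\alpha g^2)f^2,\;
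(1+\alpha g^2)\Big(1-\frac1{n^2}\Big)\Big\}<1 .
\]
Moreover, $(A^t,B^t)\to(A,B)$ almost surely.
\end{theorem}

\begin{proof}
We have $fg<1$, so the solution exists and is unique. Put $c\coloneqq1+\alpha g^2$. Applying \eqref{eq:U} and then \eqref{eq:V} gives
\begin{equation}\label{eq:path}
\begin{aligned}
Y_{t+1}&\le\|U^t\|_2^2-\alpha u_t^2+c\,\|V^{t+1}\|_2^2\\
&\le(1+cf^2)\|U^t\|_2^2-\alpha u_t^2+c\,\big(\|V^t\|_2^2-v_t^2\big).
\end{aligned}
\end{equation}
By \eqref{eq:mean}, it follows that
\[
\E_{\xi_t}Y_{t+1}\le\Big(1-\frac\alpha{m^2}+cf^2\Big)\|U^t\|_2^2
+c\,\Big(1-\frac1{n^2}\Big)\|V^t\|_2^2\le L\,Y_t .
\]
From $c\le1+n^{-2}<2$ we get $cf^2<\alpha/m^2$ and $c(1-n^{-2})\le1-n^{-4}$, so $L<1$. Consequently, $\sum_t\E Y_t\le Y_0\sum_tL^t<\infty$. Hence $\sum_tY_t$ is almost surely finite (Theorem~\ref{thm:series}), and $Y_t\to0$ almost surely.
\end{proof}

\begin{remark}\label{rem:compare}
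The quantity $Y_t$ and the use of convexity for the relaxed update are taken from \cite{ABMS}. The following three steps of the original proof are no longer needed.
\begin{enumerate}
\item \emph{Passing to the full update.} In \cite{ABMS}, averaging over $(k_t,\ell_t)$ produces the whole matrix $(1-\alpha)A^t+\alpha\gamma_\G\G(B^{t+1})$. Its error is estimated through $\|\cdot\|_2^2\le m^2\|\cdot\|_\infty^2$, and the factor $m^2$ then cancels against the sampling probability. Lemma~\ref{lem:step} bounds two scalars and does not involve the dimensions.
\item \emph{Nested averages.} In \cite{ABMS}, the inner average is taken with $B^{t+1}$ frozen, which relies on the independence of $(k_t,\ell_t)$ and $(i_t,j_t)$. In the last line of \eqref{eq:path}, no term depends on both pairs, so their joint law is irrelevant. Thus Theorem~\ref{thm:main} holds whenever each pair is uniform given the past. For $m=n$, one may even use the same pair in both updates.
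\item \emph{Martingale convergence.} In \cite{ABMS}, the limit of $Y_t$ is obtained from the supermartingale convergence theorem and identified by Fatou's lemma. The standard device of summing the expectations replaces both by a geometric series.
\end{enumerate}
\end{remark}

Estimating before averaging loses nothing in the worst case: for $\alpha=1$, the constant $L$ is attained.

\begin{example}\label{ex:sharp}
Let $\alpha=\gamma_\F=\gamma_\G=1$ and $fg<1$. Let every entry of $\F(M)$ be $f\|M\|_\infty$, and every entry of $\G(N)$ be $g\|N\|_\infty$. Then $(A,B)=(0,0)$. Start from a pair with a single nonzero entry, equal to one, so that $Y_0=1$.

If this entry lies in $A^0$, then it survives with probability $1-m^{-2}$, and the two new entries are $f$ and $fg$. Hence $\E Y_1=1-m^{-2}+(1+g^2)f^2$. If it lies in $B^0$, then it survives with probability $1-n^{-2}$. In that case $Y_1=1+g^2$, and otherwise $Y_1=0$. Hence $\E Y_1=(1+g^2)(1-n^{-2})$. These are the two terms in the definition of $L$.
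\end{example}

\subsection{A Dimension-Free Convergence Condition}\label{sec:free}

By Example~\ref{ex:sharp}, contraction of $Y_t$ in every step requires dimension-dependent bounds on $f$ and $g$. Linear convergence does not. It suffices to raise the exponent and to weight the two matrices differently. Both devices are familiar: weights are used in \cite{CP}, and $p$-norms with $p$ logarithmic in the dimension are used for maximum norm contractions in \cite{CMSS}.

\begin{theorem}\label{thm:free}
Suppose that $fg<1$. Choose $p\ge1$ such that $\theta\coloneqq mn\,(fg)^{p/2}<1$, and set
\[
w\coloneqq\alpha g^p\Big(\frac{n^2}{\theta}-1\Big)>0,\qquad
Z_t\coloneqq\|A^t-A\|_p^p+w\,\|B^t-B\|_p^p .
\]
Then, for every initialization and every $t\ge0$, Algorithm~\ref{alg} satisfies
\[
\E_{\xi_t}Z_{t+1}\le\rho\,Z_t,\qquad
\rho\coloneqq1-(1-\theta)\min\Big\{\frac\alpha{m^2},\frac1{n^2}\Big\}<1 .
\]
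Moreover, for each $\sigma\in(\rho,1)$ we have $\sigma^{-t}Z_t\to0$ almost surely.
\end{theorem}

\begin{proof}
Put $c\coloneqq w+\alpha g^p=\alpha n^2g^p/\theta$. By \eqref{eq:U} and \eqref{eq:V},
\[
Z_{t+1}\le(1+cf^p)\|U^t\|_p^p-\alpha|u_t|^p+c\,\big(\|V^t\|_p^p-|v_t|^p\big).
\]
Since $cf^p=\alpha\theta/m^2$ and $c/w=n^2/(n^2-\theta)$, the identities \eqref{eq:mean} yield
\[
\E_{\xi_t}Z_{t+1}\le\Big(1-\frac{\alpha(1-\theta)}{m^2}\Big)\|U^t\|_p^p
+\Big(1-\frac{1-\theta}{n^2-\theta}\Big)w\,\|V^t\|_p^p\le\rho\,Z_t .
\]
Thus $\sum_t\E[\sigma^{-t}Z_t]\le Z_0\sum_t(\rho/\sigma)^t<\infty$, and Theorem~\ref{thm:series} gives the last assertion.
\end{proof}

\begin{remark}
The hypothesis $fg<1$ is the one imposed on the deterministic iteration in \cite[Thm.~2]{ABMS}. It cannot be relaxed to $fg\le1$. Indeed, let $\gamma_\F=\gamma_\G=1$, let all entries of $\F(M)$ be $M_{1,1}+1$, and let all entries of $\G(N)$ be $N_{1,1}$. Then $f=g=1$ and \eqref{eq:fix} has no solution.

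Under the hypotheses of Theorem~\ref{thm:main}, we may take $p=2$. Then $\theta\le1/\sqrt2$, so that $\rho\le1-\frac14\min\{\alpha m^{-2},n^{-2}\}$. In contrast, $L\ge1-n^{-4}$ for $\alpha=1$ and $g=1/n$. The order $n^{-4}$ noted in \cite[Rem.~7]{ABMS} therefore comes from giving both matrices equal weight.
\end{remark}

\section{Optimal Transport Distances}\label{sec:ot}

For probability vectors $x,x'\in\R^d$, let $\Pi(x,x')$ be the set of nonnegative $d\times d$ matrices with row sums $x$ and column sums $x'$, and let
\[
W_M(x,x')\coloneqq\min_{P\in\Pi(x,x')}\langle M,P\rangle,\qquad M\in\R^{d\times d}.
\]
We admit all real cost matrices $M$, because updating a single entry does not preserve symmetry. Let the samples $x_1,\dots,x_n\in\R^m$ and the features $y_1,\dots,y_m\in\R^n$ be probability vectors. For fixed $R_n\in\R^{n\times n}$ and $R_m\in\R^{m\times m}$, the maps of \cite[Sec.~3.1]{ABMS} are
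\begin{equation}\label{eq:ot}
\F(M)\coloneqq\big(W_M(x_i,x_j)\big)_{i,j=1}^n+R_n,\qquad
\G(N)\coloneqq\big(W_N(y_k,y_\ell)\big)_{k,\ell=1}^m+R_m .
\end{equation}
For these maps, \cite[Thm.~10]{ABMS} guarantees convergence of Algorithm~\ref{alg} if $\gamma_\F\le\sqrt\alpha/(\sqrt2\,m)$ and $\gamma_\G\le1/n$. Theorem~\ref{thm:free} allows parameters that do not shrink with the size of the data.

\begin{corollary}
For the maps \eqref{eq:ot} and $\gamma_\F\gamma_\G<1$, the conclusions of Theorem~\ref{thm:free} hold with $f=\gamma_\F$ and $g=\gamma_\G$.
\end{corollary}

\begin{proof}
Every $P\in\Pi(x,x')$ has $\|P\|_1=1$, so $M\mapsto\langle M,P\rangle$ is $1$-Lipschitz with respect to $\|\cdot\|_\infty$. The minimum over $P$ inherits this property. Hence we may take $L_\F=L_\G=1$.
\end{proof}

\section{Conclusions}

The linear convergence theorem of \cite{ABMS} follows from the deterministic inequality \eqref{eq:path}, one average and a geometric series. The argument allows any dependence between the two selected positions, and with a suitable exponent it covers the whole range $\gamma_\F\gamma_\G L_\F L_\G<1$. It does not address the normalized stochastic iteration of \cite{HCP}, where rescaling changes the whole matrix in each step.

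\appendix
\section{Supplementary Material}

\begin{theorem}[Banach's Fixed Point Theorem \cite{Banach}]\label{thm:banach}
A map from $\R^d$ to itself with Lipschitz constant less than one in some norm has exactly one fixed point.
\end{theorem}

\begin{theorem}[{Monotone Convergence for Series \cite[Thm.~1.27]{Rudin}}]\label{thm:series}
Nonnegative random variables $X_0,X_1,\dots$ satisfy $\E\sum_tX_t=\sum_t\E X_t$. In particular, if the right-hand side is finite, then $\sum_tX_t<\infty$ almost surely.
\end{theorem}

\end{document}
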